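\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\CW}{\mathcal{C}^W}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\xb}{\overline{x}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

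\title{Second-order convergence of the Riemannian augmented Lagrangian method without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Riemannian augmented Lagrangian method of Liu and Boumal when its subproblems are solved to approximate second-order stationarity. Their second-order guarantee covers equality constraints with linearly independent gradients. We allow inequalities and remove the constraint qualification. If the constraints are analytic, semialgebraic or, more generally, locally definable in an o-minimal structure, then the feasible set splits locally into finitely many manifolds, independent of the cost, and every feasible limit point is second-order critical on the manifold that contains it. For almost every linear perturbation of the cost, all stationary limit points are then strict local minimizers. For arbitrary $C^2$ constraints with an error bound, we determine exactly the weak critical directions in which the method guarantees nonnegative curvature. Examples show where these conclusions stop.
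\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\calM} && f(x)\\
&\text{subject to} && g_i(x)\le 0 \text{ for } i\in\calI=\{1,\dots,n\},\\
&&& h_j(x)=0 \text{ for } j\in\calE=\{n+1,\dots,n+m\},
\end{aligned}
\end{equation}
in which $\calM$ is a smooth Riemannian manifold of dimension $d$ and all functions are of class $C^2$. Liu and Boumal~\cite{LB} solve it with a Riemannian augmented Lagrangian method (RALM), which keeps the iterates on $\calM$ and penalizes the other constraints. They prove that a feasible limit point satisfies the KKT conditions if the linear independence constraint qualification (LICQ) holds there~\cite[Prop.~3.2]{LB}. If moreover there are no inequalities and the subproblems are solved to approximate second-order stationarity, the limit point satisfies the weak second-order necessary conditions (WSONC)~\cite[Prop.~3.4]{LB}.

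Later work has replaced LICQ with weaker constraint qualifications. This cannot go on indefinitely, because the conclusion involves Lagrange multipliers, and these need not exist. The minimum balanced cut problem in the experiments of~\cite{LB} is a case in point: the gradient of its constraint vanishes at every feasible point. Still, most of its feasible set is a smooth manifold, and it makes sense to ask whether the method finds second-order critical points of $f$ on that manifold. We show that it does, and that a statement of this kind holds for all tame constraints, however degenerate.

\subsection{Contributions}

Our main result is Proposition~\ref{prop:main}. For tame equality and inequality constraints, the feasible set has, locally, a finite partition into manifolds such that every feasible limit point of RALM is second-order critical for $f$ on its piece. No constraint qualification is assumed, the cost is an arbitrary $C^2$ function, and the update rules of the algorithm are unchanged. For tame constraints this contains~\cite[Prop.~3.4]{LB}. As a consequence, for almost every linear perturbation of the cost alone, every stationary limit point is a strict local minimizer (Proposition~\ref{prop:generic}). The partition result also holds for the log-sum-exp penalty method of~\cite{LB} (Proposition~\ref{prop:smoothing}).

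Our second result concerns arbitrary $C^2$ constraints with an error bound. We identify the subspace of weak critical directions in which nonnegative curvature is guaranteed, and we prove that the guarantee fails in every other weak critical direction (Propositions~\ref{prop:eb} and~\ref{prop:converse}). This gives a necessary and sufficient condition for convergence to WSONC points. It involves only the constraints and their gradients at feasible points, and it holds as soon as certain singular values are small compared with the \emph{square root} of the constraint values (Proposition~\ref{prop:singular}).

Sections~\ref{sec:alm} and~\ref{sec:epm} state the results for the two methods, and Section~\ref{sec:examples} gives examples. The appendices contain the proofs.

\subsection{Related literature}

Yamakawa and Sato~\cite{YS} and Andreani et al.~\cite{ACFH} establish first-order convergence of RALM under conditions weaker than LICQ. Birgin et al.~\cite{BFHMP} treat other augmented Lagrangians on manifolds. Obara et al.~\cite{OOT} compute second-order points on manifolds with an interior point method. In Euclidean space, Andreani et al.~\cite{AHPS} show that the error bound is the weakest condition that keeps the multiplier estimates bounded.

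The strongest second-order results we know for the safeguarded augmented Lagrangian method are Euclidean. Andreani et al.~\cite{ABMS} introduce a second-order stopping test for inequalities, which is further analyzed in~\cite{AHRS}. Andreani, Haeser, Prado, Schuverdt and Secchin~\cite{AHPSS} find the weakest constraint qualification under which that method yields WSONC, called AL2-regularity, and verify it using a strong form of the error bound. Andreani, Haeser, da Rosa and Silveira~\cite{AHRoS} give another sufficient condition, Strong C-CRSC. Without a constraint qualification, this line of work provides sequential optimality conditions. Proposition~\ref{prop:main} provides a condition at the limit point itself. Proposition~\ref{prop:eb} yields WSONC at points where AL2-regularity fails; this is possible because it takes one tolerance of the stopping test smaller than in~\cite{ABMS}.

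Our main tool, Lemma~\ref{lem:lift}, is a second-order relative of Thom's regularity condition. Its proof follows the classical ``wing'' argument of stratification theory; see Loi~\cite{Loi} for Thom stratifications in o-minimal structures. First-order counterparts in optimization are the projection formula of Bolte et al.~\cite{BDLS} and, closest to our work, Schechtman's theorem on limits of gradients of definable families~\cite{Sch}. Using a {\L}ojasiewicz-type inequality to make the penalty term vanish is an idea of Andreani, Mart\'inez and Svaiter~\cite{AMS}. The generic structure of critical points under linear perturbations is known from~\cite{DIL,DDJ}. What Proposition~\ref{prop:generic} adds is that RALM excludes the saddle points, even when the constraints are degenerate.

\section{Preliminaries and notations}

Write $c=(g,h)\colon\calM\to\R^{n+m}$, and let $c_J$ collect the components indexed by $J$. The constraint violation is $r=(\max\{g,0\},h)$, the feasible set is $\Omega=\{r=0\}$, and the active set at $x\in\Omega$ is $\calA(x)=\{i: c_i(x)=0\}\supseteq\calE$.

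\subsection{Gradients and Hessians on manifolds}

The Riemannian gradient and Hessian are denoted by $\grad$ and $\Hess$. For a $C^2$ function $\phi$ and a $C^2$ curve $a$ with $a(0)=x$ and $a'(0)=v$,
\begin{equation}\label{eq:curve}
(\phi\circ a)''(0)=\langle v,\Hess\phi(x)v\rangle+\langle\grad\phi(x),\tfrac{\D}{ds}a'(0)\rangle,
\end{equation}
where $\frac{\D}{ds}a'$ is the covariant acceleration. We identify the domain of a chart with an open subset of $\R^d$. There, $\D$, $\nabla$, $\nabla^2$ and $|\cdot|$ have their Euclidean meaning. Submanifolds are embedded.

\subsection{Optimality conditions}

For $\mu\in\R^n_+\times\R^m$, the Lagrangian is $\calL(x,\mu)=f(x)+\mu^\top c(x)$. A point $x\in\Omega$ is a \emph{KKT point} with multiplier $\mu$ if $\grad_x\calL(x,\mu)=0$ and $\mu_i=0$ for $i\notin\calA(x)$. The weak critical subspace is
\[
\CW(x)=\{v\in\T_x\calM:\ \D c_i(x)v=0\text{ for all }i\in\calA(x)\}.
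\]

\begin{definition}[WSONC and SOSC; see~\cite{LB}]
A KKT point $x$ satisfies WSONC with multiplier $\mu$ if $\langle v,\Hess_x\calL(x,\mu)v\rangle\ge0$ for all $v\in\CW(x)$. It satisfies the second-order sufficient conditions (SOSC) with $\mu$ if this quantity is positive for all $v\neq0$ such that $\D f(x)v=0$, $\D h(x)v=0$ and $\D g_i(x)v\le0$ for $i\in\calA(x)\cap\calI$.
\end{definition}

The next two notions do not involve multipliers.

\begin{definition}[Second-order critical point]
A point $x$ of a $C^2$ submanifold $Y$ is second-order critical for $f$ on $Y$ if $(f\circ a)'(0)=0$ and $(f\circ a)''(0)\ge0$ for every $C^2$ curve $a$ in $Y$ with $a(0)=x$.
\end{definition}

\begin{definition}[Stationary point]
In a chart, $\nu$ is a proximal normal at $y\in\Omega$ if $\nu^\top(x-y)\le C|x-y|^2$ for some $C$ and all $x\in\Omega$ near $y$. A point $x\in\Omega$ is stationary if $(x,-\nabla f(x))$ is a limit of such pairs $(y,\nu)$.
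\end{definition}

This is the usual condition in terms of the limiting normal cone, and it does not depend on the chart. Local minimizers and KKT points are stationary, by Taylor's formula.

LICQ holds at $\xb\in\Omega$ if the gradients of the active constraints are linearly independent. The \emph{error bound} holds at $\xb$ if $\dist(x,\Omega)\le C|r(x)|$ for some $C$ and all $x$ near $\xb$. It follows from LICQ, and also from the Mangasarian--Fromovitz constraint qualification (MFCQ).

\subsection{Tame constraints}

\begin{definition}[Tame constraints]
A chart $U$ is definable if the set $U\subseteq\R^d$ and the map $c|_U$ are definable in an o-minimal expansion of the real field. The constraints are tame if definable charts cover $\calM$.
\end{definition}

Analytic constraints on an analytic manifold are tame: take small cubes as charts. So are $C^2$ semialgebraic constraints on a smooth semialgebraic submanifold of a Euclidean space: take coordinate projections. Nothing is asked of $f$ or of the metric. We use the following standard facts~\cite{vdD,vdDM}.
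\begin{enumerate}
\item[(O1)] Sets and maps described by first-order formulas in definable data are definable. A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone.
\item[(O2)] Given finitely many definable sets and maps, there is a finite partition into $C^2$ cells, compatible with the sets, on each of which the maps are $C^2$. A cell of dimension $e$ is a definable $C^2$ submanifold that some coordinate projection maps diffeomorphically onto an open subset of $\R^e$.
\item[(O3)] A definable family of nonempty sets has a definable selection. A point in the closure of a definable set is the endpoint of a definable curve in that set.
\item[(O4)] A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A definable subset of $\R^e$ has empty interior exactly when its dimension is less than $e$. A definable family of sets of dimension at most $q$ over a base of dimension $e$ has total dimension at most $e+q$.
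\end{enumerate}

\section{Riemannian augmented Lagrangian methods}\label{sec:alm}

Algorithm~\ref{alg:ralm} is the method of~\cite{LB}, run without termination and with an arbitrary sequence of tolerances tending to zero. It uses the augmented Lagrangian
\[
\calL_\rho(x,\mu)=f(x)+\frac\rho2\sum_{j\in\calE}\Big(h_j(x)+\frac{\mu_j}\rho\Big)^2+\frac\rho2\sum_{i\in\calI}\max\Big\{0,g_i(x)+\frac{\mu_i}\rho\Big\}^2 .
\]

\begin{algorithm}[ht]
\caption{RALM~\cite{LB}}\label{alg:ralm}
\KwIn{$x_0\in\calM$, a compact box $B=[0,\lambda^{\max}]\times[\gamma^{\min},\gamma^{\max}]\subset\R^n\times\R^m$, $\mu^0\in B$, $\rho_0>0$, $\theta_\rho>1$, $\theta_\sigma\in(0,1)$, tolerances $\epsilon_k\to0$.}
\For{$k=0,1,\dots$}{
Find $x_{k+1}$ by minimizing $\calL_{\rho_k}(\cdot,\mu^k)$ on $\calM$ to tolerance $\epsilon_k$\;
$\hat\mu^k_i=\max\{0,\mu_i^k+\rho_kg_i(x_{k+1})\}$ for $i\in\calI$, and $\hat\mu^k_j=\mu_j^k+\rho_kh_j(x_{k+1})$ for $j\in\calE$\;
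Let $\mu^{k+1}$ be the projection of $\hat\mu^k$ onto $B$, and $V_{k+1}=|\hat\mu^k-\mu^k|_\infty/\rho_k$\;
\eIf{$k=0$ {\rm or} $V_{k+1}\le\theta_\sigma V_k$}{$\rho_{k+1}=\rho_k$\;}{$\rho_{k+1}=\theta_\rho\rho_k$\;}
}
\end{algorithm}

With inequalities, $\calL_\rho$ need not be twice differentiable. Following~\cite{ABMS}, we choose a margin $\delta_k\ge0$ and set
\begin{align*}
J_k&=\calE\cup\{i\in\calI:\ g_i(x_{k+1})+\mu^k_i/\rho_k\ge-\delta_k\},\\
H_k(v)&=\langle v,\Hess_x\calL(x_{k+1},\hat\mu^k)v\rangle+\rho_k|\D c_{J_k}(x_{k+1})v|^2 .
\end{align*}
A \emph{second-order run} is a run of Algorithm~\ref{alg:ralm} in which $\rho_k\delta_k^2\to0$ and, for all $k$,
\begin{equation}\label{eq:test}
\|\grad_x\calL_{\rho_k}(x_{k+1},\mu^k)\|\le\epsilon_k,\qquad H_k(v)\ge-\epsilon_k\|v\|^2\ \text{ for all }v\in\T_{x_{k+1}}\calM .
\end{equation}
Without inequalities, $H_k$ is the quadratic form of $\Hess_x\calL_{\rho_k}$, and~\eqref{eq:test} is the test of~\cite[Prop.~3.4]{LB}. The margin of~\cite{ABMS} is $\delta_k=\epsilon_k/\sqrt{\rho_k}$. We call the margin \emph{narrow} if $\rho_k\delta_k$ is bounded, as it is for $\delta_k=0$ and for $\delta_k=\min\{\epsilon_k,1/\rho_k\}$.

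Every local minimizer of the subproblem passes~\eqref{eq:test}, whatever the margin. To see this, drop the terms with $g_i+\mu_i^k/\rho_k<0$ at that point and remove the maximum from the others. The result is a $C^2$ function that locally majorizes $\calL_{\rho_k}$ and touches it at the point. Its Hessian is therefore positive semidefinite, and $H_k$ is at least as large.

\subsection{Convergence without a constraint qualification}

To pass from~\eqref{eq:test} to the limit, we move feasible curves through the limit point over to the iterates, in such a way that the penalty barely changes along them.

\begin{definition}[Lifting property]\label{def:lift}
Let $Y\subseteq\Omega$ be a $C^2$ submanifold on which the active set is constant. It has the lifting property at $y\in Y$ if the following holds. Let $a$ be a $C^2$ curve in $Y$ with $a(0)=y$, let $J\subseteq\calA(y)$, and let $z_k\to y$ in $\calM$ and $t_k\to0^+$ satisfy $c_J(z_k)=o(t_k)$. Then there are $C^2$ curves $a_k$ in $\calM$ with $a_k(0)=z_k$ such that, in a chart,
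\[
a_k'(0)\to a'(0),\qquad a_k''(0)\to a''(0),\qquad |(c_J\circ a_k)'(0)|+|(c_J\circ a_k)''(0)|=o(t_k).
\]
\end{definition}

There is one easy case. Suppose that, near $y$, the active constraints are functions of a $C^2$ submersion $u$, and that $Y$ is the fiber of $u$ through $y$. Complete $u$ to a coordinate system and translate $a$ in these coordinates. Then $c_J\circ a_k$ is constant, so the lifting property holds. Under LICQ one can take $u=c_{\calA(y)}$. Our main result shows that tame constraints need no such structure.

\begin{proposition}[Main result]\label{prop:main}
Let $U$ be a definable chart.
\begin{enumerate}
\item[(a)] The set $\Omega\cap U$ has a partition into finitely many definable $C^2$ submanifolds $Y$, each with the lifting property at all of its points. The partition depends only on the constraints and on $U$. It can be chosen so that $\T_yY=\CW(y)$ at every $y\in Y$ where LICQ holds.
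\item[(b)] For every $C^2$ cost $f$, every limit point $\xb\in\Omega\cap U$ of a second-order run is second-order critical for $f$ on the piece that contains it. The same is true on any other submanifold with the lifting property at $\xb$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

For equality constraints at a point where LICQ holds, the conclusion is exactly WSONC. In general, since there are finitely many locally closed pieces, the points near which $\Omega$ coincides with a single piece form an open dense subset of $\Omega\cap U$. At those points, the conclusion is second-order criticality on $\Omega$ itself. At a piece of dimension zero the conclusion is empty, and Section~\ref{sec:examples} shows that such pieces cannot be avoided.

For a generic cost, the curvature along the piece is all that separates stationary points from local minimizers. Let $\iota\colon\calM\to\R^N$ be a smooth immersion, for example the inclusion of a submanifold, and put $f_b=f+b^\top\iota$ for $b\in\R^N$.

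\begin{proposition}\label{prop:generic}
Let the constraints be tame and let $f$ be $C^2$. For almost every $b\in\R^N$, the following holds for every feasible limit point $\xb$ of every second-order run with cost $f_b$.
\begin{enumerate}
\item[(a)] If $\xb$ is stationary, there is $\kappa>0$ such that $f_b(x)\ge f_b(\xb)+\kappa\dist(x,\xb)^2$ for all $x\in\Omega$ near $\xb$.
\item[(b)] If $\xb$ is a KKT point, it satisfies SOSC with every multiplier. This applies in particular when the error bound holds at $\xb$.
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix~\ref{app:generic} combines Proposition~\ref{prop:main} with a dimension count in the manner of~\cite{DIL}.
\end{proof}

The constraints are not perturbed here, so they remain as degenerate as they were.

\subsection{The exact guarantee under an error bound}

We now drop tameness and ask when WSONC itself can be guaranteed. For $y\in\Omega$ and $t>0$, let $\calA_t(y)=\{i:|c_i(y)|\le t\}$.

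\begin{definition}[Persistent directions]\label{def:K}
For $\xb\in\Omega$, let $\calK(\xb)$ be the set of $v\in\T_{\xb}\calM$ with the following property: for all sequences $y_k\to\xb$ in $\Omega$ and $t_k\to0^+$, there are $v_k\in\T_{y_k}\calM$ such that
\[
v_k\to v\qquad\text{and}\qquad|\D c_{\calA_{t_k}(y_k)}(y_k)v_k|^2=o(t_k).
\]
\end{definition}

This set is a linear subspace. Taking $y_k=\xb$ shows that $\calK(\xb)\subseteq\CW(\xb)$.

\begin{proposition}\label{prop:eb}
Let $\xb\in\Omega$ be a limit point of a second-order run with a narrow margin, and let the error bound hold at $\xb$. Then $\xb$ is a KKT point, and every multiplier $\mu$ at $\xb$ satisfies
\[
\langle v,\Hess_x\calL(\xb,\mu)v\rangle\ge0\quad\text{for all }v\in\calK(\xb).
\]
\end{proposition}
\begin{proof}
The KKT assertion is known in the Euclidean case~\cite{AHPS}. Appendix~\ref{app:eb} proves both assertions.
\end{proof}

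No direction can be added. The next statement assumes that $\Omega$ has a boundary point other than $\xb$; we use that point only to drive the penalty update.

\begin{proposition}\label{prop:converse}
Let the error bound hold at $\xb\in\Omega$, let $\Omega$ have a boundary point other than $\xb$, and let $v\in\CW(\xb)\setminus\calK(\xb)$. Fix any $\rho_0,\theta_\rho,\theta_\sigma$ and any box $B$ containing $\mu^0=0$. Then there are a $C^2$ cost, tolerances $\epsilon_k\to0$ and a second-order run with $\delta_k=\min\{\epsilon_k,1/\rho_k\}$ that has $\xb$ as a limit point, such that $\langle v,\Hess_x\calL(\xb,\mu)v\rangle<0$ for every multiplier $\mu$ at $\xb$.
\end{proposition}
\begin{proof}
The run is constructed in Appendix~\ref{app:converse}.
\end{proof}

Under these assumptions on $\xb$ and $\Omega$, second-order runs with narrow margins therefore guarantee WSONC at $\xb$ for all costs \emph{if and only if} $\calK(\xb)=\CW(\xb)$. Here is a way to check this equality. Let $\sigma_q$ denote the $q$th largest singular value, taken to be zero if there are fewer than $q$.

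\begin{proposition}\label{prop:singular}
Suppose that for each $J$ with $\calE\subseteq J\subseteq\calA(\xb)$ there is $J'$ with $J\subseteq J'\subseteq\calA(\xb)$ such that, with $q=\operatorname{rank}\D c_{J'}(\xb)$,
\begin{equation}\label{eq:sqrt}
\sigma_{q+1}(\D c_{J'}(y))=o\big(|c_J(y)|^{1/2}\big)\quad\text{as }y\to\xb\text{ in }\Omega .
\end{equation}
Then $\calK(\xb)=\CW(\xb)$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:singular}.
\end{proof}

Condition~\eqref{eq:sqrt} holds if $\D c_{\calA(\xb)}$ has constant rank on $\Omega$ near $\xb$. It also follows from the strong error bound of~\cite{AHPSS}. That condition asks for the error bound for $\Omega$ and for each system of equations $c_{J'}=0$, where $J'\subseteq\calA(\xb)$ contains $\calE$ and all inequalities that vanish on $\Omega$ near $\xb$. Appendix~\ref{app:singular} shows that it forces the much stronger estimate $O(|c_J(y)|)$ in~\eqref{eq:sqrt}. Strong C-CRSC implies the strong error bound whenever $\CW(\xb)\neq\{0\}$~\cite{AHRoS}, which is the only case in which WSONC says more than KKT.

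\section{Exact penalty method}\label{sec:epm}

The log-sum-exp smoothing method of~\cite{LB}, with a fixed weight $\rho>0$, minimizes $f+\rho\Psi(\cdot,u_k)$ for a sequence $u_k\to0^+$, where
\[
\Psi(x,u)=\sum_{i\in\calI}u\log\big(1+e^{g_i(x)/u}\big)+\sum_{j\in\calE}u\log\big(e^{h_j(x)/u}+e^{-h_j(x)/u}\big).
\]
Its feasible limit points are KKT points under LICQ~\cite[Prop.~4.2]{LB}. With a second-order subsolver, it has a guarantee that needs no constraint qualification.

\begin{proposition}\label{prop:smoothing}
Let $U$ be a definable chart. There is a finite partition of $\Omega\cap U$ into $C^2$ submanifolds, independent of $f$ and $\rho$, with the following property. Put $Q_k=f+\rho\Psi(\cdot,u_k)$, and suppose that $\|\grad Q_k(x_{k+1})\|\le\epsilon_k$ and $\Hess Q_k(x_{k+1})\succeq-\epsilon_kI$, where $\epsilon_k,u_k\to0$. Then every limit point of $(x_k)$ in $\Omega\cap U$ is second-order critical for $f$ on its piece.
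\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:smoothing}.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

\subsection{Minimum balanced cut}

In the formulation of~\cite{LB}, $\calM$ consists of the matrices $X$ whose rows $X_1,X_2,\dots$ are unit vectors of $\R^p$. The only constraint is $h(X)=|u(X)|^2=0$, where $u(X)=\sum_iX_i$. Since $\grad h=0$ on $\Omega$, a feasible point is a KKT point only if $\grad f$ vanishes there. Results whose conclusion is KKT or WSONC thus say nothing about the other local minimizers.

The image of $\D u(X)$ is $\sum_iX_i^\perp$, which is all of $\R^p$ when $X$ has rank at least two. The feasible matrices of rank at least two therefore form a manifold that is open in $\Omega$, and it has the lifting property by the remark after Definition~\ref{def:lift}. By Proposition~\ref{prop:main}(b), each feasible limit point of a second-order run either is second-order critical for $f$ on this manifold, or has rank one. In the latter case its rows agree up to sign, and it encodes a balanced cut.

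\subsection{Scope of the results}

In the examples below, $\calM=\R^2$ has coordinates $(y,z)$, $B=\{0\}$ and $\rho_0\ge1$. The iterate $x_{k+1}$ is an infeasible point that depends only on $\rho=\rho_k$. If $\rho_k=\rho_{k-1}$, then $V_{k+1}=V_k>0$ and the penalty increases. Hence $\rho_k\to\infty$.

\paragraph{The error bound alone does not give WSONC.}
Let $g_1=z$, $g_2=z-y^2$ and $f=-z-y^2/4$. Then $\Omega$ is a half-plane and MFCQ holds. Choose $x_{k+1}$ with $y>0$, $\rho y^2=2/3$ and $\rho z=5/6$. There, $\hat\mu^k=(5/6,1/6)$ and
\[
\nabla\calL_\rho=\begin{pmatrix}-5y/6\\0\end{pmatrix},\qquad
\nabla^2\calL_\rho=\begin{pmatrix}11/6&-2\rho y\\-2\rho y&2\rho\end{pmatrix}.
\]
The Hessian has determinant $\rho$ and is positive definite. This is a second-order run with $\delta_k=0$ that converges to the origin, where $\partial_y^2\calL=-\frac12-2\mu_2<0$ for every multiplier. The example also shows that Proposition~\ref{prop:generic} cannot hold for all $b$.

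\paragraph{Proposition~\ref{prop:eb} goes beyond AL2-regularity.}
Let $g_1=z$ and $g_2=z-y^3$. MFCQ holds at the origin. So does~\eqref{eq:sqrt}, because $\sigma_2(\D c)\le3y^2$ and $|c|\ge|y|^3/\sqrt2$. With a narrow margin, WSONC at the origin is therefore guaranteed for every cost.

Now take the margin $\delta_k=\epsilon_k/\sqrt{\rho_k}$ of~\cite{ABMS} and $f=-y^2$. Put $s=\rho^{-1/5}$, $x_{k+1}=(s,\rho^{-2})$ and $\epsilon_k=3\sqrt s$. Then $\hat\mu^k=(1/\rho,0)$, $J_k=\{1,2\}$, the gradient has norm at most $3s$, and
\[
H_k(v)=-2v_1^2+\rho v_2^2+\rho(v_2-3s^2v_1)^2\ge\big(\tfrac9{2s}-2\big)v_1^2\ge0 .
\]
The run converges to the origin, where WSONC fails. Thus no constraint qualification that guarantees WSONC for that margin holds here.

\paragraph{Pieces of lower dimension are needed even if $\Omega$ is a line.}
Let $h=(yz,z^2)$ and $f_b=-z+b_1y+b_2z$. The function $f_0+\frac12|h|^2$ has a nondegenerate local minimizer at $(0,2^{-1/3})$. For all small $b$, the function $f_b+\frac12|h|^2$ therefore has an infeasible local minimizer $\xi_b$. By homogeneity, $x_{k+1}=\rho^{-1/3}\xi_b$ is an exact local minimizer of the subproblem. The run converges to the origin, which is not critical for $f_b$ on $\Omega=\{z=0\}$ when $b_1\ne0$. Hence the origin must lie in a piece of dimension zero, and stationarity cannot be omitted from Proposition~\ref{prop:generic}(a).

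\paragraph{Smoothness cannot replace tameness.}
Let $\phi=e^{-1/z^2}$ and $h=(\phi\sin(1/z),\phi\sin(y/z),\phi^4)$, extended by zero to $\Omega=\{z=0\}$. This map is $C^\infty$. Fix any $\overline y$ and let $f=-(y-\overline y)^2$. Put $z_j=1/(j\pi)$, $y_j=\lfloor j\overline y\rfloor/j$ and $\phi_j=\phi(z_j)$. At $(y_j,z_j)$ we have $h=(0,0,\phi_j^4)$, and
\[
\nabla h_1=\pm\phi_j(0,z_j^{-2}),\qquad\nabla h_2=\pm\phi_j(z_j^{-1},-y_jz_j^{-2}),
\]
so that $\sigma_2(\D h)\ge\phi_j$ for large $j$. Take $\rho_0\ge\phi_1^{-3}$ and $x_{k+1}=(y_j,z_j)$, where $\phi_j^{-3}\le\rho<\phi_{j+1}^{-3}$. Then $|\hat\mu^k|=\rho\phi_j^4\to0$ and $\rho\phi_j^2\to\infty$, so~\eqref{eq:test} holds with some $\epsilon_k\to0$. The limit $(\overline y,0)$ is a nondegenerate maximizer of $f$ on $\Omega$. As $\overline y$ is arbitrary, no piece could have dimension one.

\section{Conclusion}

For tame constraints, the second-order guarantee of RALM survives the removal of every constraint qualification, once it is stated on the pieces of the feasible set. When an error bound supplies multipliers, the guarantee for the Hessian of the Lagrangian is described exactly by the subspace $\calK$.

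As in~\cite{LB}, the results concern feasible limit points and do not assert that such points exist. They are also asymptotic. It would be useful to have rates for polynomial constraints, and to know what remains true without the safeguarding box.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

The proof rests on four lemmas. The first collects what we need from the algorithm and does not use tameness.

\begin{lemma}\label{lem:run}
Consider a second-order run and a subsequence along which $z_k:=x_{k+1}\to\xb\in\Omega$ and $J_k=J$ is constant. In a chart around $\xb$, the following hold along this subsequence.
\begin{enumerate}
\item[(i)] $J\subseteq\calA(\xb)$, and $\hat\mu^k_i=0$ for $i\notin J$.
\item[(ii)] $\hat\mu^k=\rho_kr(z_k)+O(1)$ and $\rho_k\D c(z_k)^\top r(z_k)=O(1)$.
\item[(iii)] $|c_J(z_k)|=O(|r(z_k)|+1/\rho_k+\delta_k)$.
\item[(iv)] Let $a_k$ be $C^2$ curves with $a_k(0)=z_k$ and with $a_k'(0)$, $a_k''(0)$ bounded. Then $\ell_k(s)=\calL(a_k(s),\hat\mu^k)$ satisfies
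\[
\ell_k'(0)\to0,\qquad\liminf_k\big(\ell_k''(0)+\rho_k|(c_J\circ a_k)'(0)|^2\big)\ge0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_i(\xb)<0$. We claim that $\mu^k_i/\rho_k\to0$. This is clear if $\rho_k\to\infty$. Otherwise $\rho_k$ is eventually constant, so $V_k\to0$, and the claim follows from $V_{k+1}\ge\min\{-g_i(z_k),\mu_i^k/\rho_k\}$. Since $\delta_k\to0$, we get $i\notin J$. The rest of (i) follows from the definition of $J_k$.

The first part of (ii) holds because $\mu^k$ is bounded. The second part then follows from
\[
\grad_x\calL(z_k,\hat\mu^k)=\grad_x\calL_{\rho_k}(z_k,\mu^k)\to0 .
\]
This limit, together with~\eqref{eq:curve} and~\eqref{eq:test}, also gives (iv). For (iii), note that $-\delta_k-\mu_i^k/\rho_k\le g_i(z_k)\le|r(z_k)|$ for $i\in J\cap\calI$.
\end{proof}

The second lemma is a well-known weak form of the {\L}ojasiewicz inequality.

\begin{lemma}\label{lem:loj}
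Let $P\ge0$ be definable and $C^1$ near $\xb$, with $P(\xb)=0$. For every $\eta>0$, we have $P\le\eta|\nabla P|$ on a neighborhood of $\xb$.
\end{lemma}
\begin{proof}
Otherwise (O3) gives a definable curve $a\colon(0,1]\to\{P>\eta|\nabla P|\}$ with $a(s)\to\xb$ as $s\to0$. After shortening it, its coordinates are $C^1$ and monotone, so it has finite length. Since $|(\log P\circ a)'|\le|a'|/\eta$, the function $\log P\circ a$ is bounded. This contradicts $P(a(s))\to0$.
\end{proof}

The third lemma says that pointwise convergence of a definable family can be differentiated on some open set.

\begin{lemma}\label{lem:diff}
Let $W\subseteq\R^e$ be a nonempty definable open set, and let $G\colon W\times(0,1)\to\R^q$ be definable with $G(p,t)\to0$ as $t\to0$ for each $p$. Then there are a nonempty open box $W'\subseteq W$ and $\tau>0$ such that $G$ is $C^2$ on $W'\times(0,\tau)$, and $\D_pG(p,t)\to0$ and $\D_p^2G(p,t)\to0$ as $t\to0$ for each $p\in W'$.
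\end{lemma}
\begin{proof}
We use the following observation twice.
\begin{quote}
$(*)$ If a definable set $S$ contains a segment $\{p\}\times(0,\tau_p)$, $\tau_p>0$, for every $p$ in an open box, then it contains $W'\times(0,\tau)$ for a smaller open box $W'$ and some $\tau>0$.
\end{quote}
Indeed, the largest admissible $\tau_p\le1$ is a positive definable function of $p$, and by (O2) it is continuous on some box.

Partition $W\times(0,1)$ into cells on which $G$ is $C^2$. By (O1), for each $p$ one of the cells contains a segment $\{p\}\times(0,\tau_p)$. By (O4), the same cell serves for all $p$ in some box. By $(*)$, $G$ is $C^2$ on a set $W'\times(0,\tau)$.

Let $\phi$ be a component of $G$ and let $\partial_i=\partial/\partial p_i$. By (O1), $L(p)=\lim_{t\to0}\partial_i\phi(p,t)$ exists in $[-\infty,\infty]$ for $p\in W'$. Suppose that $L>0$ on a box. By (O2) applied to $\min\{L,1\}$, there is $\eta>0$ with $L>\eta$ on a smaller box. By $(*)$, $\partial_i\phi>\eta$ on some $W''\times(0,\tau'')$. Take $p,p'\in W''$ that differ only in the $i$th coordinate, with $p_i'>p_i$. Then $\phi(p',t)-\phi(p,t)\ge\eta(p_i'-p_i)$ for all small $t$, although the left side tends to zero. This is a contradiction, and the case $L<0$ is symmetric.

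By (O4), the set $\{L\ne0\}$ is therefore nowhere dense. Shrink $W'$ to avoid these finitely many sets. Then $\D_pG\to0$ on $W'$. Repeating the argument for the components of $\D_pG$ gives the second derivatives.
\end{proof}

\begin{lemma}[Lifting of curves]\label{lem:lift}
Let $U\subseteq\R^d$ be open and definable, and let $X\subseteq U$ be definable. Let $\mathcal F$ be a finite family of definable vector-valued maps on $U\times(0,1)$, each $C^2$ in its first argument. Then $X$ has a finite partition into definable $C^2$ submanifolds with the following property. Let $a$ be a $C^2$ curve in one piece, let $F\in\mathcal F$, and let $z_k\to a(0)$ and $t_k\to0^+$ satisfy $F(z_k,t_k)\to0$. Then there are $C^2$ curves $a_k$ with
\[
a_k(0)=z_k,\qquad a_k'(0)\to a'(0),\qquad a_k''(0)\to a''(0),
\]
such that the first two derivatives of $s\mapsto F(a_k(s),t_k)$ at $s=0$ tend to zero.
\end{lemma}
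\begin{proof}
We use induction on $\dim X$. By (O2), it suffices to treat a cell $X=\psi(W)$, where $W\subseteq\R^e$ is open, $\psi$ is definable and $C^2$, and $\psi^{-1}$ is a coordinate projection. If $e=0$, constant curves will do, so let $e\ge1$.

\emph{Bad points.} Every $C^2$ curve in $X$ agrees to second order at $0$ with a curve
\[
a(s)=\psi(p+s\xi+\tfrac12s^2\zeta),\qquad p\in W,\quad\xi,\zeta\in\R^e .
\]
Fix $F\in\mathcal F$. For this curve $a$, put
\begin{multline*}
\Delta(x,t;p,\xi,\zeta)=\inf_{v,w\in\R^d}\Big\{|v-a'(0)|+|w-a''(0)|+|\D_xF(x,t)v|\\
+|\D_x^2F(x,t)[v,v]+\D_xF(x,t)w|\Big\}.
\end{multline*}
Call $p$ \emph{bad} if there are $\xi,\zeta$ and $\eta>0$ such that the set $\{(x,t):\Delta(x,t;p,\xi,\zeta)\ge\eta\}$ contains points at which $|x-\psi(p)|+t+|F(x,t)|$ is arbitrarily small. By (O1), $\Delta$ and the set of bad points are definable.

If $p$ is not bad, then $\Delta(z_k,t_k;p,\xi,\zeta)\to0$ for all $\xi,\zeta$ and all sequences as in the statement. Choosing $v_k,w_k$ that nearly attain the infimum, we obtain the required curves $a_k(s)=z_k+sv_k+\frac12s^2w_k$.

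\emph{The bad set has empty interior.} Suppose that it contains an open box $W_0$. By (O3), choose witnesses $\xi(p),\zeta(p),\eta(p)$ definably on $W_0$. Let
\begin{align*}
S(p,t)&=\{x\in U:\ \Delta(x,t;p,\xi(p),\zeta(p))\ge\eta(p)\},\\
\omega(p,t)&=\min\Big\{1,\ \inf_{x\in S(p,t)}\big(|x-\psi(p)|+|F(x,t)|\big)\Big\},
\end{align*}
with $\inf\emptyset=\infty$. Since $p$ is bad, $\liminf_{t\to0}\omega(p,t)=0$. By (O1), $\omega(p,t)\to0$. Where $\omega(p,t)<1$, choose $x(p,t)\in S(p,t)$ definably so that
\[
|x(p,t)-\psi(p)|+|F(x(p,t),t)|\le\omega(p,t)+t .
\]
Elsewhere put $x(p,t)=\psi(p)$. The definable map
\[
G(p,t)=\big(x(p,t)-\psi(p),\ F(x(p,t),t)\big)
\]
tends to zero as $t\to0$ for each $p\in W_0$. Fix a point $p$ in the box given by Lemma~\ref{lem:diff}. For small $t$, consider the $C^2$ curve
\[
s\mapsto x\big(p+s\xi(p)+\tfrac12s^2\zeta(p),\,t\big).
\]
It passes through $x(p,t)$. Since $\D_pG(p,t)$ and $\D_p^2G(p,t)$ tend to zero, its velocity and acceleration at $s=0$ tend to those of $\psi(p+s\xi(p)+\frac12s^2\zeta(p))$, and the first two derivatives of $F(\cdot,t)$ along it tend to zero. Hence $\Delta(x(p,t),t;p,\xi(p),\zeta(p))\to0$. This contradicts $x(p,t)\in S(p,t)$ for small $t$.

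\emph{Induction.} Let $Z$ be the closure in $W$ of the union of the bad sets of all $F\in\mathcal F$. By (O4), $\dim Z<e$. Take $\psi(W\setminus Z)$ as one piece, and apply the induction hypothesis to $\psi(Z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) Split $\Omega\cap U$ into finitely many definable sets according to the active set $A$ and to whether LICQ holds. A set on which LICQ holds coincides with $\{c_A=0\}$ near each of its points. It is a $C^2$ submanifold with tangent spaces $\CW$, and it has the lifting property by the remark after Definition~\ref{def:lift}. To each remaining set apply Lemma~\ref{lem:lift} with the maps $F_J(x,t)=c_J(x)/t$, $J\subseteq A$. Its conclusion is exactly the lifting property.

(b) Let $Y$ have the lifting property at $\xb$, and let $a$ be a $C^2$ curve in $Y$ with $a(0)=\xb$. Take a subsequence as in Lemma~\ref{lem:run}. We shall find curves $a_k$ through $z_k$, with first two derivatives at $0$ converging to those of $a$, such that
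\begin{equation}\label{eq:goal}
\big(|\hat\mu^k|+\sqrt{\rho_k}\big)\big(|(c_J\circ a_k)'(0)|+|(c_J\circ a_k)''(0)|\big)\to0 .
\end{equation}
Since $\hat\mu^k$ vanishes outside $J$, all constraint terms in Lemma~\ref{lem:run}(iv) then tend to zero. What remains in the limit is $(f\circ a)'(0)=0$ and $(f\circ a)''(0)\ge0$.

Suppose first that $\rho_k$ is bounded. Then so is $\hat\mu^k$. Since $J\subseteq\calA(\xb)$ and the active set is constant on $Y$, we have $c_J\circ a=0$. The translates $a_k=a+z_k-\xb$ satisfy~\eqref{eq:goal} by continuity.

Suppose now that $\rho_k\to\infty$, and put $t_k=\rho_k^{-1/2}$. The function $P=\frac12|r|^2$ is definable and $C^1$, with $\nabla P=\D c^\top r$. By Lemma~\ref{lem:run}(ii), $\rho_k\nabla P(z_k)$ is bounded. Lemma~\ref{lem:loj} gives $\rho_kP(z_k)\to0$, that is, $r(z_k)=o(t_k)$. We also have $\delta_k=o(t_k)$. Parts (ii) and (iii) of Lemma~\ref{lem:run} now yield
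\[
|\hat\mu^k|+\sqrt{\rho_k}=O(1/t_k),\qquad c_J(z_k)=o(t_k).
\]
The lifting property provides curves that satisfy~\eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
Countably many definable charts cover $\calM$, so it suffices to treat one chart $U$, with the partition of Proposition~\ref{prop:main}. For a piece $Y$, let $\N Y=\{(y,\nu):y\in Y,\ \nu\in\N_yY\}$ be its Euclidean normal bundle. This is a definable $C^1$ manifold of dimension $d$. For $y\in\Omega\cap U$ define
\[
R(y,\nu)=\sup\big\{s\in(0,1]:\ \nu^\top(x-y)\le|x-y|^2/s\ \text{ for all }x\in\Omega\cap U\text{ with }|x-y|\le s\big\},
\]
with $\sup\emptyset=0$. The function $R$ is definable, and $\Gamma=\{R>0\}$ is the set of proximal normal pairs. It lies in the union of the bundles $\N Y$, so $\dim\Gamma\le d$. Let $C(y)$ be the convex cone generated by the vectors $\pm\nabla h_j(y)$ and the active $\nabla g_i(y)$. The active constraints vanish on the piece $Y$ through $y$, so $C(y)\subseteq\N_yY$.

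\emph{The exceptional values of $b$.} Let $Z\subseteq U\times\R^d$ be the union of the following definable sets:
\begin{itemize}
\item the part of $\overline\Gamma\setminus\Gamma$ over $U$;
\item for each $Y$, the points at which $R|_{\N Y}$ is discontinuous;
\item for each $Y$, the pairs $(y,\nu)\in\N Y$ with $\nu$ on the boundary of $C(y)$ in $\N_yY$.
\end{itemize}
By (O2) and (O4), $\dim Z<d$. Since $\iota$ is an immersion, $(x,b)\mapsto(x,-\nabla f_b(x))$ is a $C^1$ submersion from $U\times\R^N$ to $U\times\R^d$. The preimage of $Z$ is thus a finite union of $C^1$ manifolds of dimension less than $N$. Its projection to $\R^N$ is a null set, which we discard.

Next, let $\psi$ be a local $C^2$ parametrization of a piece. The $C^1$ map $(p,b)\mapsto\nabla(f_b\circ\psi)(p)$ has a surjective derivative in $b$, so its zero set is a $C^1$ manifold of dimension $N$. The projection of this manifold to $\R^N$ is singular exactly where $\nabla^2(f_b\circ\psi)(p)$ is. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. After discarding another null set, all critical points of $f_b$ on all pieces are therefore nondegenerate.

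Fix a remaining $b$ and a limit point $\xb\in Y$, and put $\overline\nu=-\nabla f_b(\xb)$. Then $(\xb,\overline\nu)\notin Z$. By Proposition~\ref{prop:main}, $\overline\nu\in\N_{\xb}Y$ and the Hessian of $f_b|_Y$ at $\xb$ is positive semidefinite. Being nondegenerate, it is positive definite.

(a) If $\xb$ is stationary, then $(\xb,\overline\nu)\in\overline\Gamma\setminus Z$. Hence $R>s_0$ on a neighborhood of $(\xb,\overline\nu)$ in $\N Y$, for some $s_0>0$. For $x\in\Omega$ near $\xb$, let $y$ be a nearest point of $Y$. Then $w=x-y\in\N_yY$ and $|w|\le|x-\xb|$. Let $\nu(y)$ be the projection of $-\nabla f_b(y)$ onto $\N_yY$; it tends to $\overline\nu$ as $x\to\xb$.

Fix a small $\beta>0$. If $x$ is close to $\xb$ and $w\ne0$, the pair $(y,\nu(y)+\beta w/|w|)$ lies in that neighborhood, so
\[
-\nabla f_b(y)^\top w+\beta|w|\le|w|^2/s_0 .
\]
By Taylor's formula, $f_b(x)\ge f_b(y)+\beta|w|/2$ for $x$ close to $\xb$. Moreover $f_b(y)\ge f_b(\xb)+\kappa'|y-\xb|^2$ for some $\kappa'>0$. These two inequalities prove (a).

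(b) If $\xb$ is a KKT point, then $\overline\nu\in C(\xb)$. Since $(\xb,\overline\nu)\notin Z$, it lies in the interior of $C(\xb)$ relative to $\N_{\xb}Y$. Let $v\neq0$ be a direction as in the definition of SOSC. The linear form $\nu\mapsto\nu^\top v$ is nonpositive on $C(\xb)$ and vanishes at $\overline\nu$. It therefore vanishes on $\N_{\xb}Y$, so $v\in\T_{\xb}Y$. Take a $C^2$ curve $a$ in $Y$ through $\xb$ with velocity $v$. For any multiplier $\mu$ we have $\calL(a(s),\mu)=f_b(a(s))$, and~\eqref{eq:curve} gives
\[
\langle v,\Hess_x\calL(\xb,\mu)v\rangle=(f_b\circ a)''(0)>0 .
\]
Finally, under the error bound $\xb$ is a KKT point, by the first step of Appendix~\ref{app:eb}. That step is valid for any margin.
\end{proof}

\section{Proof of Proposition~\ref{prop:eb}}\label{app:eb}

We work in a chart and write $A=\calA(\xb)$. For $v\in\CW(\xb)$, both $r(\xb+sv)$ and $c_A(\xb+sv)$ are $O(s^2)$. For small $s>0$, the error bound therefore gives points $y(s)$ and a constant $C_1>0$ with
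\begin{equation}\label{eq:arc}
y(s)\in\Omega,\qquad y(s)=\xb+sv+O(s^2),\qquad\sum_{i\in A}|c_i(y(s))|\le C_1s^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
\emph{Bounded multipliers.} Take a subsequence as in Lemma~\ref{lem:run}. Let $r_k=r(z_k)$, and let $y_k\in\Omega$ be nearest to $z_k$, so that $|z_k-y_k|=O(|r_k|)$. We have $r_k^\top c(z_k)=|r_k|^2$ and $r_k^\top c(y_k)\le0$. By Lemma~\ref{lem:run}(ii),
\[
|r_k|^2\le r_k^\top\D c(z_k)(z_k-y_k)+O(|r_k|^3)=O(|r_k|/\rho_k)+O(|r_k|^3).
\]
As $r_k\to0$, this gives $r_k=O(1/\rho_k)$. Hence $\hat\mu^k$ is bounded, and we may assume $\hat\mu^k\to\overline\mu$. By~\eqref{eq:test} and Lemma~\ref{lem:run}(i), $\xb$ is a KKT point with multiplier $\overline\mu$.

\emph{Curvature for $\overline\mu$.} Let $v\in\calK(\xb)$. We claim that there are $v_k\to v$ with $\rho_k|\D c_J(z_k)v_k|^2\to0$. If $\rho_k$ is bounded, take $v_k=v$, since $\D c_J(\xb)v=0$. Otherwise, use $|z_k-y_k|=O(1/\rho_k)$, Lemma~\ref{lem:run}(iii) and the narrow margin to find $C>0$ such that $J\subseteq\calA_{t_k}(y_k)$ with $t_k=C/\rho_k$. Definition~\ref{def:K} gives $v_k\to v$ with
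\[
|\D c_J(z_k)v_k|\le|\D c_J(y_k)v_k|+O(1/\rho_k)=o(\rho_k^{-1/2}).
\]
This proves the claim. Lemma~\ref{lem:run}(iv) for the lines $a_k(s)=z_k+sv_k$ yields $v^\top\nabla_x^2\calL(\xb,\overline\mu)v\ge0$. Since the gradient of $\calL(\cdot,\overline\mu)$ vanishes at $\xb$, this is also the value of the Riemannian Hessian form.

\emph{Other multipliers.} Let $\mu$ be any multiplier at $\xb$. The function $\phi=(\mu-\overline\mu)^\top c$ is a combination of active constraints, and $\nabla\phi(\xb)=0$. Apply Definition~\ref{def:K} to the points $y(s)$ of~\eqref{eq:arc}, with $t=C_1s^2$, along a sequence $s\to0^+$. As $A\subseteq\calA_t(y(s))$, we obtain $v_s\to v$ with $\D\phi(y(s))v_s=o(s)$. On the other hand,
\[
\D\phi(y(s))v_s=s\,v^\top\nabla^2\phi(\xb)v+o(s).
\]
Thus $v^\top\nabla^2\phi(\xb)v=0$, and $\mu$ gives the same curvature along $v$ as $\overline\mu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

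\begin{proof}
The multipliers and penalties in Algorithm~\ref{alg:ralm} depend on the iterates and not otherwise on the cost. We may therefore choose the iterates first, and complete the cost and the tolerances afterwards. Write $\theta=\theta_\rho$, and let $x'\ne\xb$ be a boundary point of $\Omega$.

\emph{A concave quadratic.} Work in a chart at $\xb$. Since $v\notin\calK(\xb)$, there are $y_j\to\xb$ in $\Omega$, $t_j\to0^+$ and $\eta>0$ such that
\[
\min_{w}\big(|w-v|^2+w^\top M_jw\big)\ge\eta,\qquad
M_j=t_j^{-1}\sum_{i\in\calA_{t_j}(y_j)}\nabla c_i(y_j)\nabla c_i(y_j)^\top .
\]
The minimum equals $v^\top R_jv$, where $R_j=M_j(I+M_j)^{-1}$. We have $0\preceq R_j\preceq I$ and $R_j\preceq M_j$. Pass to a subsequence with $R_j\to R$, so that $v^\top Rv\ge\eta$. Choose a smooth function $f_0$ on $\calM$ that vanishes near $x'$ and satisfies
\[
f_0(x)=-\frac1{2\theta}(x-\xb)^\top R(x-\xb)\quad\text{near }\xb .
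\]
With $C_1$ from~\eqref{eq:arc}, fix $0<\beta<\eta/(2\theta C_1)$.

\emph{Raising the penalty.} At an iteration $k\ge1$, take an infeasible point $z$ near $x'$, and set $x_{k+1}=x_{k+2}=\dots=z$ until the penalty increases. During these iterations $V$ is at least $|r(z)|_\infty>0$, and it shrinks by a factor $\theta_\sigma$ or better each time the penalty is kept. The penalty therefore increases after $O(1+|\log|r(z)||)$ iterations. The sum of $\rho_k|r(z)|$ over this block tends to zero as $z\to x'$, so we can make it as small as we wish.

\emph{The iterates.} Put $x_1=x'$. For each successive value $\rho=\rho_0,\theta\rho_0,\theta^2\rho_0,\dots$ of the penalty, proceed as follows. If some $j$ satisfies $1/(\theta\rho)<t_j\le1/\rho$, take one such $y_j$ as the next iterate. Then, unless the penalty has already increased, run a block as above. Choose the points $z$ in a fixed compact neighborhood of $x'$ near which $f_0$ vanishes, and so close to $x'$ that
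\[
\sum_k\rho_k|r(x_{k+1})|\le\beta .
\]
Then $\rho_k\to\infty$. Infinitely many $y_j$ are visited, with indices tending to infinity, so $\xb$ is a limit point.

\emph{The multipliers.} Let $\beta_k=\rho_k|r(x_{k+1})|$. The update rule gives
\[
0\le\mu_i^{k+1}\le\mu_i^k+\beta_k\ \ (i\in\calI),\qquad|\mu_i^{k+1}-\mu_i^k|\le\beta_k\ \ (i\in\calE),\qquad|\hat\mu^k-\mu^{k+1}|_\infty\le\beta_k .
\]
Hence $\mu^k$ and $\hat\mu^k$ converge to a common limit $\mu^\infty$ with $|\mu^\infty|_\infty\le\beta$. If $g_i(\xb)<0$, then $\hat\mu^k_i=0$ at all late visits to the points $y_j$, so $\mu_i^\infty=0$.

\emph{The cost and the tolerances.} Let $f=f_0-(\mu^\infty)^\top c$. Then $\calL(\cdot,\hat\mu^k)\to f_0$ in $C^2$ on compact sets. At the iterates near $x'$, where $f_0=0$, both conditions in~\eqref{eq:test} hold up to errors that tend to zero.

At an iterate $x_{k+1}=y_j$, the gradient tends to zero as well. With $\delta_k=1/\rho_k\ge t_j$ we have $J_k\supseteq\calA_{t_j}(y_j)$. Since $\rho_k>1/(\theta t_j)$, the matrix of $H_k$ in the chart is bounded below by
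\[
\theta^{-1}(M_j-R)-o(1)I\ \succeq\ \theta^{-1}(R_j-R)-o(1)I,
\]
and the right side tends to zero. Thus~\eqref{eq:test} holds with $\delta_k=1/\rho_k$ for some sequence $\epsilon_k\to0$. We may take $\epsilon_k\ge1/\rho_k$, so that $\delta_k=\min\{\epsilon_k,1/\rho_k\}$.

\emph{Negative curvature.} Let $\mu$ be any multiplier at $\xb$. For the feasible points $y(s)$ of~\eqref{eq:arc},
\begin{align*}
\tfrac12s^2\langle v,\Hess_x\calL(\xb,\mu)v\rangle+o(s^2)&=\calL(y(s),\mu)-\calL(\xb,\mu)\le f(y(s))-f(\xb)\\
&\le\Big(-\frac\eta{2\theta}+\beta C_1\Big)s^2+o(s^2).
\end{align*}
The last coefficient is negative by the choice of $\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

\begin{proof}
Passing to a chart changes singular values by bounded factors only. Let $v\in\CW(\xb)$, and let $y_k,t_k$ be as in Definition~\ref{def:K}. For large $k$ we have $\calE\subseteq\calA_{t_k}(y_k)\subseteq\calA(\xb)$. Splitting the sequence into finitely many, assume that this set is a fixed $J$. Then $|c_J(y_k)|=O(t_k)$.

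Let $v_k$ be the orthogonal projection of $v$ onto the span of the eigenvectors of $\D c_{J'}(y_k)^\top\D c_{J'}(y_k)$ that belong to its $d-q$ smallest eigenvalues. These eigenvalues tend to zero, while the others stay away from zero. The span therefore converges to $\ker\D c_{J'}(\xb)$, which contains $v$. Hence $v_k\to v$, and
\[
|\D c_J(y_k)v_k|^2\le\sigma_{q+1}(\D c_{J'}(y_k))^2|v|^2=o(t_k).\qedhere
\]
\end{proof}

We also justify the comparison with the strong error bound. Let $J'$ consist of $J$ and of the inequalities that vanish on $\Omega$ near $\xb$. Put $S=\{c_{J'}=0\}$, and assume that $\dist(x,S)\le C|c_{J'}(x)|$ near $\xb$ in a chart. Let $y\in S$ be near $\xb$, and let $w$ be a unit vector orthogonal to $\ker\D c_{J'}(y)$. This kernel contains the tangent cone of $S$ at $y$, so $\dist(y+sw,S)\ge s-o(s)$. It follows that $|\D c_{J'}(y)w|\ge1/C$.

On $S$ near $\xb$, the function $\sigma_{q+1}(\D c_{J'})$ is thus either zero or at least $1/C$. It is locally Lipschitz and vanishes at $\xb$, so it vanishes on $S$ near $\xb$. For $y\in\Omega$ near $\xb$ we conclude that
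\[
\sigma_{q+1}(\D c_{J'}(y))=O(\dist(y,S))=O(|c_{J'}(y)|)=O(|c_J(y)|).
\]

\section{Proof of Proposition~\ref{prop:smoothing}}\label{app:smoothing}

\begin{proof}
An o-minimal expansion of the real field remains o-minimal when the exponential function is added~\cite{Spe}. We may therefore assume that $\Psi$ is definable on $U\times(0,1)$. Take the partition that Lemma~\ref{lem:lift} gives for $X=\Omega\cap U$ and $\mathcal F=\{\Psi\}$.

Let $z_k=x_{k+1}\to\xb\in\Omega\cap U$ along a subsequence. Since $0\le\Psi(x,u)\le|r(x)|_1+(n+m)u\log2$, we have $\Psi(z_k,u_k)\to0$. Given a $C^2$ curve $a$ through $\xb$ in its piece, the lemma provides curves $a_k$ through $z_k$, with bounded first and second derivatives at $0$, for which
\[
(Q_k\circ a_k)'(0)\to(f\circ a)'(0),\qquad(Q_k\circ a_k)''(0)\to(f\circ a)''(0).
\]
By the stopping criteria and~\eqref{eq:curve}, the first limit is zero and the second is nonnegative.
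\end{proof}

\end{document}
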